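# Safe Multi-view Clustering without Identifiability: Certifying the True Accuracy of Stable Clusterers under View Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding views can lower the accuracy of a clustering method. Tang and Liu asked for a method that prevents this, and they proved a guarantee for the clustering loss. We give a guarantee for the ground-truth accuracy itself. We assume that the views are discrete and independent given the class. The $K$ classes either have equal weights, or have weights $O(1/K)$ and are pairwise distinguishable. Accuracy is measured with each view dropped at a fixed rate $\gamma>0$.

We prove that the unlabeled distribution determines, to within $\epsilon$, the accuracy and purity of every *stable* clusterer, meaning one whose output probabilities move by at most $\epsilon^{O(1/\gamma)}$ when one view changes. No rank or identifiability condition is used. Neither the stability threshold nor the precision to which the distribution must be known depends on $K$, on the number of views, or on their alphabets.

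This yields a label-free procedure with sample size linear in $K$. With high probability, its true accuracy never decreases as views arrive and stays within $4\epsilon$ of the best stable clusterer, even one chosen with labels. The result is information-theoretic and is informative only when there are many views. The precision it requires is exponentially small in a power of $1/\epsilon$, which we show is unavoidable.

## 1. Introduction

Multi-view clustering (MVC) groups instances that are described by several sources. These sources often arrive over time, and a new one may be uninformative or misleading. Tang and Liu [16] observed that several MVC methods lose accuracy when a view is added. They called a method *safe* if it performs no worse than the models learned from the old views and from the new view alone. Since performance depends on unseen labels, their theorems concern the clustering loss. A lower loss need not mean a higher accuracy, so the original question remains: can unlabeled data guarantee that more views do not hurt?

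Some link between views and labels is necessary, and we adopt the standard one, independence of the views given the class. The usual next step is to identify the latent model and compute accuracies from it. This step is expensive. Identification can require $2K-1$ suitably separated views and a sample size exponential in $K$ [5, 14]. Polynomial bounds hold under full-rank conditions, but they deteriorate when two classes look alike [15]. Data with weak views or similar classes are exactly where safeness is wanted.

We show that identification can be bypassed. Consider two latent models that explain nearly the same unlabeled data, and suppose for simplicity that their classes have equal weights. Their parameters may be very different. Nevertheless, they assign nearly the same confusion matrix to every clusterer that does not lean on any single view, once a small fraction of the views is dropped at random (Theorem 1). The bound does not depend on the number of classes. Thus any such model that fits the data, whether or not it is the true one, can replace the labels when stable clusterers are evaluated.

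This gives a safe procedure (Theorem 2). Its true accuracy is nondecreasing with high probability, even if a bounded number of unknown views violate the model arbitrarily. It also nearly matches every supervised classifier that must survive, on top of the dropout, the adversarial deletion of $r$ views, where $r$ does not depend on $K$. Theorem 3 shows that stability, a condition on the class weights, and exponentially high precision are all needed.

## 2. Related Work

We review work on safeness, on evaluation without labels, and on latent class models.

**Safeness Studies.** Li and Zhou [11] study semi-supervised learners that are not harmed by unlabeled data. Tao *et al.* [17] combine candidate multi-view clusterings so as to be no worse than given single-view ones. Both guarantees rely on a relation between the ground truth and the candidates. Tang and Liu [16] introduce safeness under view increase and prove it for empirical and expected clustering risk. We keep their plan of comparing old, new and joint models, and make the comparison valid for true accuracy.

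**Evaluation without Labels.** Estimating error rates from conditionally independent predictions goes back to Dawid and Skene [4]; see also [6]. The closest result to ours is that of Steinhardt and Liang [15]. Their main theorem estimates a risk that is additive over three conditionally independent views. Its sample size is polynomial in $K$, in the inverse of the smallest class weight, and in the inverse of the $K$-th singular value of three conditional risk matrices. We need many views, but we use no additivity and no singular value condition, and our bound holds for all stable clusterers at once.

**Latent Class Models.** Identifiability is usually derived from Kruskal's theorem and its extensions [1, 8, 12], with a robust version in [3]. Gordon *et al.* [5] recover the parameters from $2K-1$ separated views with a sample size exponential in $K$. They also prove an exponential lower bound, extending [14]. These bounds concern parameters, which our method does not try to recover.

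**Tools.** Lemma 1 applies the global hypercontractivity method of Keevash, Lifshitz, Long and Minzer [7]. Separating small from large likelihood ratios, as in Lemma 2, is an idea from Le Cam's theory of product experiments [9]. Lemma 3 deconvolves a nearly Gaussian sum over views, an idea used for label-free risk estimation in [2]. The fitting step is a variant of the minimum distance estimator of Yatracos [18].

## 3. The Proposed Method

We first fix the notation and define stability, accuracy and safeness. We then describe the framework and state its guarantees. All proofs are in the appendix.

### 3.1. Notations

An instance $X=(X_1,\dots,X_m)$ has $m$ views and a hidden label $Y\in[K]$. View $i$ takes values in a finite set $\mathcal X_i$ of any size. Put $\mathcal X=\prod_i\mathcal X_i$ and $N=\sum_i|\mathcal X_i|$. A missing view is written $*$, and $\mathcal X^*=\prod_i(\mathcal X_i\cup\{*\})$. For $S\subseteq[m]$, the point $x_S\in\mathcal X^*$ is $x$ with all views outside $S$ erased.

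A *model* $P$ consists of class weights $\pi_1,\dots,\pi_K$ and product distributions $P_1,\dots,P_K$ on $\mathcal X$. Its unlabeled distribution is $\bar P=\sum_y\pi_yP_y$. We write $RF$ for the mean of a function $F$ under a distribution $R$, and $\mathrm{TV}$ for total variation distance. The constants $C,C_0,C_1$ and those hidden in $O(\cdot)$ are absolute.

### 3.2. Definitions

A *clusterer* $h$ maps each $x\in\mathcal X^*$ to a probability vector $(h_1(x),\dots,h_K(x))$, from which the cluster of $x$ is drawn.

**Definition 1 (Stability).** *A function is $\lambda$-stable if changing one coordinate of its argument changes its value by at most $\lambda$. A clusterer is $\lambda$-stable if each $h_c$ is.*

For example, a softmax of a sum of per-view scores in $[0,\lambda]^K$ is $\lambda$-stable. So is the average of any clusterer over random subsets that contain each view with probability $\lambda$, as in randomized ablation [10].

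**Definition 2 (Accuracy under View Dropout).** *Let $T$ contain each view independently with probability $1-\gamma$, and put $h_c^\gamma(x)=\mathbb E_T\,h_c(x_T)$. The confusion matrix, accuracy and purity of $h$ under $P$ are*

$$\mathbf A^P_{yc}(h)=\pi_yP_yh_c^\gamma,\qquad \mathrm{ACC}_P(h)=\max_\sigma\sum_y\mathbf A^P_{y\sigma(y)}(h),\qquad \mathrm{PUR}_P(h)=\sum_c\max_y\mathbf A^P_{yc}(h),$$

*where $\sigma$ ranges over permutations of $[K]$.*

The same formulas apply to any law of $(X,Y)$. We omit the subscript for the true law.

Views arrive in stages, and $\emptyset\ne I_1\subsetneq I_2\subsetneq\cdots\subseteq[m]$ are the sets available at the successive stages. Let $\mathcal H_p$ be a nonempty closed family of clusterers that use only the views in $I_p$. Let $g_0$ be the uniform random guess.

**Definition 3 ($\epsilon$-Safe Multi-view Clustering).** *A sequence of clusterers $g_1,g_2,\dots$, where $g_p$ uses only $I_p$, is $\epsilon$-safe relative to $(\mathcal H_p)$ if for every $p$*

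$$\mathrm{ACC}(g_p)\ge\mathrm{ACC}(g_{p-1})\qquad\text{and}\qquad \mathrm{ACC}(g_p)\ge\max_{h\in\mathcal H_p}\mathrm{ACC}(h)-\epsilon .$$

The first inequality has no slack. The second prevents a method from being safe merely by ignoring new views.

### 3.3. General Framework of Certified Safe Multi-view Clustering

At stage $p$, fit a model $Q^p$ to the unlabeled data on $I_p$, as specified in Appendix D. Let $h^p$ maximize $\mathrm{ACC}_{Q^p}$ over $\mathcal H_p$, and set

$$g_p=\begin{cases}h^p,&\text{if }\mathrm{ACC}_{Q^p}(h^p)\ge\mathrm{ACC}_{Q^p}(g_{p-1})+2\epsilon,\\ g_{p-1},&\text{otherwise.}\end{cases}\tag{1}$$

In the spirit of [16], $\mathcal H_p$ may consist of stable networks trained on the old views, on the new views, and on all views. It may also be the set of all $\lambda$-stable clusterers on $I_p$. The difficulty is that $Q^p$ may be the wrong model even with infinite data, so its scores need justification.

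### 3.4. Theoretical Analysis

We use the following condition on a model, with parameters $(\epsilon,\lambda)$.

**Assumption 1.** *One of the following holds.*

*(a) All class weights equal $1/K$.*

*(b) All class weights are at most $1/(\epsilon K)$, and for all $y\ne y'$ there is a $\lambda$-stable $F:\mathcal X\to[0,1]$ with $|P_yF-P_{y'}F|>\epsilon$.*

**Remark 1.** Case (a) places no restriction on the product distributions. Classes may overlap or coincide, and any number of views may be pure noise.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon,\gamma\in(0,1/2]$ and $L=\epsilon^{-C_0/\gamma}$. Let $P$ and $Q$ be $K$-class models that satisfy the same case of Assumption 1 with parameters $(\epsilon,1/L)$, and suppose that $\mathrm{TV}(\bar P,\bar Q)\le e^{-L}$. Then there is a permutation $\sigma$ of $[K]$ such that every $(1/L)$-stable clusterer $h$ satisfies*

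$$\sum_{c=1}^K\max_y\big|\mathbf A^P_{yc}(h)-\mathbf A^Q_{\sigma(y)c}(h)\big|\le\epsilon.\tag{2}$$

*In particular, $|\mathrm{ACC}_P(h)-\mathrm{ACC}_Q(h)|\le\epsilon$ and $|\mathrm{PUR}_P(h)-\mathrm{PUR}_Q(h)|\le\epsilon$.*

The number $L$ does not depend on $K$, $m$ or $N$. The proof achieves this by treating one cluster at a time. Small-set expansion shows that, after dropout, only boundedly many classes of either model matter to a typical cluster. The dropped views then supply independent observations. We use them to build a bounded statistic that compares the two models' weights on a group of nearly indistinguishable classes. Since the unlabeled distributions are close, these weights must nearly agree.

Theorem 1 justifies rule (1), even when some views are arbitrary.

**Theorem 2.** *Let $\epsilon,\gamma\in(0,1/2]$, $\delta\in(0,1)$ and an integer $s\ge0$ be given. Put $L=(\epsilon/2)^{-C_0/\gamma}$ and $\lambda=(L+8s/\epsilon)^{-1}$. Suppose that the views outside an unknown set $S^*$ of size at most $s$ are independent given $Y$. Suppose also that the model on $I_1\setminus S^*$ satisfies a known case of Assumption 1 with parameters $(\epsilon,\lambda)$. Given*

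$$n\ge e^{3L}\big(KN\log(2m)+\log(1/\delta)\big)$$

*i.i.d. unlabeled instances, the following hold simultaneously with probability at least $1-\delta$.*

*(i) For every $p$ and every $\lambda$-stable clusterer $h$ on $I_p$, we have $|\mathrm{ACC}_{Q^p}(h)-\mathrm{ACC}(h)|\le\epsilon$.*

*(ii) Rule (1) is $4\epsilon$-safe relative to any families $\mathcal H_p$ of $\lambda$-stable clusterers. These families may depend on the sample.*

*(iii) Suppose that each $\mathcal H_p$ is the set of all $\lambda$-stable clusterers on $I_p$, and let $r=\lceil4/\lambda\rceil$. Then every classifier $f:\mathcal X^*\to[K]$ that uses only $I_p$ satisfies*

$$\mathrm{ACC}(g_p)\ge\Pr\big[f(X_{T\setminus S})=Y\text{ for all }S\text{ with }|S|\le r\big]-4\epsilon.\tag{3}$$

The views in $S^*$ may depend on the label, on each other and on the remaining views in any way. The classifier in (3) may be designed with full knowledge of the labeled distribution. Thus, under dropout and up to an error $4\epsilon$, the lack of labels costs no more than the adversarial loss of $r=\epsilon^{-O(1/\gamma)}+O(s/\epsilon)$ views.

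**Remark 2.** The probability in (3) can be close to one with far fewer than $2K-1$ views. Let the classes be binary codewords at pairwise distance at least $m/4$, observed with a fixed flip probability below $1/2$. By Hoeffding's inequality and a union bound, nearest-codeword decoding makes this probability at least $1-\epsilon$ once $m$ is a large multiple of $r+\log(K/\epsilon)$.

## 4. Necessity of the Conditions

Theorem 2 compares only with stable clusterers, and a stable clusterer of a single view is nearly constant. It therefore does not give the unrestricted single-view comparison requested in [16]. That comparison is impossible under our assumptions.

**Theorem 3.** *Let $\gamma\in[0,1/2]$.*

*(i) For all $K,m\ge2$ there are equal-weight models $P,Q$ with $\bar P=\bar Q$, in each of which one view equals the label, such that every clusterer has $\mathrm{ACC}_P(h)+\mathrm{ACC}_Q(h)\le1+1/K$. Moreover, for each $\lambda\in(0,1]$, some $\lambda$-stable $h$ has $\mathrm{ACC}_P(h)-\mathrm{ACC}_Q(h)\ge\lambda/4$.*

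*(ii) For every even $K\ge4$ and every $\lambda>0$, there are equal-weight models $P,Q$ and a $\lambda$-stable $h$ such that $\mathrm{TV}(\bar P,\bar Q)\le(K!)^{-1/2}$ and $\mathrm{ACC}_P(h)-\mathrm{ACC}_Q(h)>1/(2K^3)$.*

*(iii) There are two-class models with $\bar P=\bar Q$ and weights at most $3/4$ under which the accuracies of a constant clusterer differ by $1/4$.*

By (i), every label-free method has expected accuracy at most $1/2+1/(2K)$ on some model in which one view is perfect. Also, the stability threshold in Theorem 1 cannot exceed $4\epsilon$. By (ii), the tolerance in total variation must be $\exp(-\Omega(\epsilon^{-1/3}))$ as $\epsilon\to0$, however stable the clusterers are. So for fixed $\gamma$, both thresholds in Theorem 1 have the right form up to the power of $\epsilon$. By (iii), bounded weights alone cannot replace Assumption 1.

## 5. Conclusion

For conditionally independent views under Assumption 1, unlabeled data certify the true accuracy of all stable clusterers under view dropout. The thresholds do not depend on the number of classes, and the latent model need not be identifiable. This turns safeness under view increase into a guarantee on ground-truth accuracy.

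There are three limitations. The constants are very large, so the result says nothing about data with a handful of views. The fitting step is an exhaustive search. Finally, we do not know whether Theorem 1 remains true without dropout.

## References

[1] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

[2] K. Balasubramanian, P. Donmez, and G. Lebanon. Unsupervised supervised learning II: Margin-based classification without labels. *JMLR*, 2011.

[3] A. Bhaskara, M. Charikar, and A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In *COLT*, 2014.

[4] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[5] S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

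[6] A. Jaffe, B. Nadler, and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. In *AISTATS*, 2015.

[7] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 2024.

[8] J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.

[9] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[10] A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. In *AAAI*, 2020.

[11] Y.-F. Li and Z.-H. Zhou. Towards making unlabeled data never hurt. *IEEE TPAMI*, 37(1), 2015.

[12] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

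[14] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[15] J. Steinhardt and P. Liang. Unsupervised risk estimation using only conditional independence structure. In *NeurIPS*, 2016.

[16] H. Tang and Y. Liu. Deep safe multi-view clustering: Reducing the risk of clustering performance degradation caused by view increase. In *CVPR*, 2022.

[17] H. Tao, C. Hou, X. Liu, T. Liu, D. Yi, and J. Zhu. Reliable multi-view clustering. In *AAAI*, 2018.

[18] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[19] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix

Besides Hoeffding's inequality and the Efron–Stein decomposition [13], we use two classical facts.

- **Bonami's lemma [13].** A multilinear polynomial $F$ of degree at most $d$ in independent uniform signs satisfies $\mathbb EF^4\le9^d(\mathbb EF^2)^2$.
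- **Jackson's theorem [19].** A real $2\pi$-periodic function with Lipschitz constant $b$ is uniformly within $Cb/d$ of a real trigonometric polynomial of degree at most $d$.

### A. Classes That Rarely Enter a Cluster

Assign each view independently to one of three sets $W,U,V$, with probabilities $1-\gamma/2$, $\gamma/4$ and $\gamma/4$. Put $\rho=(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. Erasing each coordinate of $x_W$ independently with probability $1-\rho$ gives the law of $x_T$.

Fix $\zeta\in(0,1)$ and $u:\mathcal X^*\to[0,1]$, and let $f=(u-\zeta)_+$. Let $\varphi(x)$ be the mean of $f$ after each coordinate of $x$ is independently erased with probability $1-\rho$. We call $w=\varphi^2$ the *window* of $u$.

**Lemma 1.** *Let $u$ be $\lambda$-stable, and let $d\ge1$ be an integer with $d\lambda\le\zeta/2$. Let $X$ have a product distribution, and put $M=\mathbb E\,u(X_T)$. If $M\le\zeta2^{-15d}$, then*

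$$\mathbb E\,w(X_W)\le2e^{-\gamma d/2}M .$$

*Proof.* The vector $\xi=X_T$ has independent coordinates. All norms below refer to its law. Let $f=\sum_Sf_S$ be the Efron–Stein decomposition, and put $g=\sum_{|S|\le d}f_S$.

*Step 1: high degrees.* The map $f\mapsto\varphi$ is the tensor product of the one-coordinate maps $v\mapsto\rho v+(1-\rho)v(*)$. The law of $\xi_i$ is a mixture of the law of $(X_W)_i$, with weight $\rho$, and the point mass at $*$. Hence each such map preserves the mean, and

$$\operatorname{Var}\big[\rho\,v((X_W)_i)\big]\le\rho\operatorname{Var}[v(\xi_i)].$$

The images of the $f_S$ are therefore orthogonal, with squared norms at most $\rho^{|S|}\|f_S\|_2^2$. Since $\|f\|_2^2\le M$,

$$\mathbb E\,w(X_W)\le\sum_S\rho^{|S|}\|f_S\|_2^2\le\|g\|_2^2+\rho^dM.\tag{4}$$

*Step 2: a fourth moment bound.* This step follows the replacement argument of [7]. Let $\mathbb E_i$ average over $\xi_i$, and let $\mathbb E_{-S}$ average over the coordinates outside $S$. Put $\partial_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)$ and $\tilde g=\sum_{|S|\le d}2^{-|S|}f_S$.

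Let $\Gamma_i$ be the linear map that fixes constants and sends an orthonormal basis of the mean-zero functions of $\xi_i$ to new independent uniform signs. It preserves second moments. Write a function of $\xi_i$ as $v=b+v_0$ with $\mathbb Ev_0=0$. Using $2|bv_0^3|\le b^2v_0^2+v_0^4$, we get

$$\mathbb E(b+v_0/2)^4\le(b^2+\mathbb Ev_0^2)^2+\mathbb Ev_0^4\le\mathbb E(\Gamma_iv)^4+\mathbb E(\partial_{\{i\}}v)^4 .$$

Apply this to one coordinate at a time, holding the other variables fixed. Maps on different coordinates commute, so

$$\|\tilde g\|_4^4\le\sum_S\mathbb E\Big(\partial_S\prod_{i\notin S}\Gamma_i\,g\Big)^4.$$

For fixed $(\xi_i)_{i\in S}$, the expression in parentheses is a multilinear polynomial of degree at most $d$ in the signs. Bonami's lemma gives

$$\|\tilde g\|_4^4\le9^d\sum_{|S|\le d}\mathbb E\big[(\mathbb E_{-S}(\partial_Sg)^2)^2\big].\tag{5}$$

*Step 3: low degrees.* Let $|S|\le d$. If $f$ is positive after the coordinates of $\xi$ in $S$ are overwritten, then $u(\xi)>\zeta/2$ by stability. By Markov's inequality, for any values of those coordinates,

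$$\mathbb E_{-S}f^2\le2M/\zeta\le\beta:=2^{-14d}.$$

The function $\partial_Sf$ is a signed sum of $2^{|S|}$ averages of such restrictions of $f$. Hence $\mathbb E_{-S}(\partial_Sf)^2\le4^d\beta$.

Now $\partial_Sf=\sum_{S'\supseteq S}f_{S'}$, and these terms remain orthogonal when the coordinates in $S$ are fixed. Thus $\mathbb E_{-S}(\partial_Sg)^2\le4^d\beta$ as well. Since $\sum_S\|\partial_Sg\|_2^2\le2^d\|g\|_2^2$, inequality (5) gives $\|\tilde g\|_4^4\le72^d\beta\|g\|_2^2$. By Hölder's inequality,

$$2^{-d}\|g\|_2^2\le\langle f,\tilde g\rangle\le M^{3/4}\big(72^d\beta\|g\|_2^2\big)^{1/4}.$$

Therefore $\|g\|_2^6\le1152^d\beta M^3\le8^{-d}M^3$, that is, $\|g\|_2^2\le2^{-d}M$. Substituting in (4) proves the lemma. ∎

### B. Comparing Product Distributions

Let $k$ be an integer larger than a suitable absolute constant, and put

$$H=k^{20},\qquad\tau=k^{-53}.$$

For product distributions $R,R'$ with marginals $R_i,R_i'$, define

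$$D(R,R')=\sum_i\sum_{x\in\mathcal X_i}\Big(\sqrt{R_i(x)}-\sqrt{R'_i(x)}\Big)^2 .$$

Then $\sqrt D$ is a metric. Consider the ratio $(R_i'-R_i)/(R_i'+R_i)$ on $\mathcal X_i$, with $0/0=0$. Let $E_i$ be the set on which its absolute value exceeds $\tau$. Let $\psi_i$ equal this ratio off $E_i$ and zero on $E_i$. Define the symmetric quantity

$$G(R,R')=\sum_i(R_i+R_i')\psi_i^2=\sum_i(R_i'-R_i)\psi_i .$$

Among distributions at bounded distance $D$, a small $G$ makes two distributions alike to all stable functions (Lemma 2). A large $G$ lets a bounded statistic separate them (Lemma 3).

**Lemma 2.** *Every $\lambda$-stable $F:\mathcal X\to[0,1]$ satisfies*

$$|RF-R'F|\le4\lambda D(R,R')/\tau^2+\sqrt{2G(R,R')}.$$

*Proof.* We use the inequalities $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. Put $q_i=R_i(E_i)+R_i'(E_i)$. Then $\sum_iq_i\le2D/\tau^2$.

If $q_i\le1/2$, condition both marginals on the complement of $E_i$. Otherwise replace $R_i'$ by $R_i$. In either case the two marginals move by a total of at most $2q_i$ in total variation. By stability, $RF$ and $R'F$ move by a total of at most $4\lambda D/\tau^2$.

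Nonzero Euclidean vectors satisfy

$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|^2\le\frac{\|v-v'\|^2}{\|v\|\,\|v'\|}.$$

For each $i$ with $q_i\le 1/2$, apply this to the restrictions of $\sqrt{R_i}$ and $\sqrt{R_i'}$ to the complement of $E_i$. It follows that the modified distributions are at $D$-distance at most $2G$. Squared Hellinger distance is subadditive over products, so their total variation distance is at most $\sqrt{2G}$. ∎

**Lemma 3.** *Let $R^0$ be a product distribution, and let $\mathcal N$ be the set of product distributions $R$ with $D(R,R^0)\le H$. Let $\mathcal A,\mathcal B\subseteq\mathcal N$ have at most $k$ elements each, and suppose that $G(R,R')>1/k$ on $\mathcal A\times\mathcal B$. Let $V$ contain each view independently with probability $\kappa\ge1/k$.*

*Then there are functions $\Psi:\mathcal X^*\to\mathbb R$ and $\chi:\mathcal N\to[0,1]$ with $|\Psi|\le e^{k^{16}}$, $\chi=1$ on $\mathcal A$ and $\chi=0$ on $\mathcal B$, such that every $R\in\mathcal N$ satisfies*

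$$\Pr_V\Big[\big|\mathbb E_{X\sim R}\Psi(X_V)-\chi(R)\big|>C/k\Big]\le2e^{-k^{19}}.$$

*Proof.* For a family $v=(v_i)$ of functions $v_i:\mathcal X_i\to\mathbb R$, write $\|v\|_R^2=\sum_iR_iv_i^2$.

*Step 1: one separating statistic.* For a pair $e=(R,R')\in\mathcal A\times\mathcal B$, let $\psi_i^e=\psi_i/G(R,R')$. Then

$$\sum_i(R_i'-R_i)\psi_i^e=1,\qquad|\psi_i^e|\le k\tau,\qquad\|\psi^e\|_R\le\sqrt k .$$

For every $R''\in\mathcal N$, the triangle inequality gives $\|\psi^e\|_{R''}\le\sqrt k+2k\tau\sqrt H\le2\sqrt k$.

For coefficients $t_e\in[0,2\pi]$, put

$$g_i=\sum_et_e(\psi_i^e-R_i^0\psi_i^e),\qquad\theta(R)=\sum_iR_ig_i .$$

There are at most $k^2$ pairs, so $|g_i|\le k^4\tau$ and $\|g\|_R\le k^4$ for all $R\in\mathcal N$.

Choose the $t_e$ independently and uniformly. For $e=(R,R')$, the difference $\theta(R')-\theta(R)$ is $t_e$ plus terms independent of $t_e$. It therefore lies within $k^{-2}$ of $2\pi\mathbb Z$ with probability $1/(\pi k^2)$. By a union bound, we can fix the $t_e$ so that this happens for no pair. Define

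$$F_0(t)=\big(1-k^2\operatorname{dist}(t,\theta(\mathcal A)+2\pi\mathbb Z)\big)_+,\qquad\chi(R)=F_0(\theta(R)),$$

with $F_0=0$ if $\mathcal A$ is empty. Then $\chi$ has the required values. By Jackson's theorem, $F_0$ is uniformly within $O(1/k)$ of a real polynomial $F(t)=\sum_{|\nu|\le k^3}b_\nu e^{\mathrm i\nu t}$. Its coefficients satisfy $|b_\nu|\le\|F\|_\infty\le2$.

*Step 2: the estimator.* For $|\nu|\le k^3$, put $u_i=\nu g_i/\kappa$. Then $|u_i|\le k^8\tau$, and $\|u\|_R\le k^8$ for all $R\in\mathcal N$. Define

$$Z_\nu(x_V)=\prod_{i\in V}\exp\big(\mathrm i\,u_i(x_i)+\tfrac12R_i^0u_i^2\big),\qquad\Psi=\operatorname{Re}\sum_\nu b_\nu Z_\nu .$$

Since $|Z_\nu|\le e^{k^{16}/2}$, we have $|\Psi|\le e^{k^{16}}$.

*Step 3: its mean.* Fix $R\in\mathcal N$. By the Cauchy–Schwarz inequality, every family $v$ satisfies

$$\sum_i|(R_i-R_i^0)v_i|\le\sqrt H\,(\|v\|_R+\|v\|_{R^0}).$$

Put $\mu_i=R_iu_i$, and recall that $R_i^0u_i=0$. Taking $v_i=u_i$ and then $v_i=u_i^2$ gives

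$$\sum_i\mu_i^2\le k^8\tau\sum_i|\mu_i|\le2k^{-27},\qquad\sum_i|R_iu_i^2-R_i^0u_i^2|\le2k^{-27}.$$

By Taylor expansion,

$$\log R_ie^{\mathrm iu_i}=\mathrm i\mu_i-\tfrac12R_iu_i^2+O\big(\mu_i^2+k^8\tau R_iu_i^2\big).$$

Hence, for every fixed $V$,

$$\mathbb E_{X\sim R}Z_\nu(X_V)=\exp\Big(\mathrm i\sum_{i\in V}\mu_i+O(k^{-27})\Big).$$

Over the choice of $V$, the sum $\sum_{i\in V}\mu_i$ has mean $\nu\theta(R)$. For $\nu=k^3$, Hoeffding's inequality shows that it deviates from this mean by more than $k^{-4}$ with probability at most $2e^{-k^{19}}$. The deviation is proportional to $\nu$, so the same event controls all $|\nu|\le k^3$.

Off this event, $\mathbb E_{X\sim R}Z_\nu(X_V)=e^{\mathrm i\nu\theta(R)}+O(k^{-4})$ for every $\nu$. Summing over $\nu$ gives $\mathbb E_{X\sim R}\Psi(X_V)=F(\theta(R))+O(1/k)=\chi(R)+O(1/k)$. ∎

### C. Proof of Theorem 1

**Parameters.** Put

$$\zeta=\epsilon^2/7,\qquad d_1=\big\lceil(2/\gamma)\log(2/\zeta^4)\big\rceil,\qquad k=\lceil\zeta^{-C_1/\gamma}\rceil,\qquad d_2=k^{18}.$$

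Choose $C_1$ so large that $k$ exceeds $4/\gamma$, $\zeta^{-15}$, $\zeta^{-2}2^{15d_1}$ and every absolute constant needed below. Then choose $C_0$ so that $L\ge k^{127}$. Write $\lambda=1/L$.

**The graph of classes.** Let $J$ be the disjoint union of the classes of $P$ and of $Q$, and let $R^j$ be the distribution of class $j\in J$. Put $B=1$ in case (a) and $B=1/\epsilon$ in case (b). Let $\omega_j$ be $K/B$ times the weight of class $j$, with a plus sign for $P$ and a minus sign for $Q$. Then

$$|\omega_j|\le1,\qquad\sum_j\omega_jR^j=(K/B)(\bar P-\bar Q).$$

Join $j$ and $j'$ by an edge if $D(R^j,R^{j'})\le4H$ and $G(R^j,R^{j'})\le1/k$. By Lemma 2, adjacent classes satisfy

$$|R^jF-R^{j'}F|\le32/k+\sqrt{2/k}\le\zeta^7\tag{6}$$

for every $2\lambda$-stable $F:\mathcal X\to[0,1]$.

Call a connected component *even* if it has equally many classes from $P$ and from $Q$. Let $\sigma$ match the classes inside each even component, and extend it arbitrarily to a permutation. It does not depend on $h$.

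**Regular clusters.** Fix a $\lambda$-stable clusterer $h$. Let $w_c$ be the window of $h_c$, and put $\bar w_c(x)=\mathbb E_W\,w_c(x_W)$. Both $h_c^\gamma$ and $\bar w_c$ are $2\lambda$-stable, and $0\le\bar w_c\le h_c^\gamma$. Define

$$M_{jc}=R^jh_c^\gamma,\qquad a_{jc}=R^j\bar w_c\le M_{jc},\qquad\Delta_c=\sum_x\Big|\sum_j\omega_jR^j(x)\Big|\,\bar w_c(x).$$

Call $c$ *regular* if $\sum_jM_{jc}\le1/\zeta$ and $\Delta_c\le e^{-L}/\zeta$. We have $\sum_{c,j}M_{jc}=2K$ and $\sum_c\Delta_c\le2Ke^{-L}$. Hence at most $4\zeta K$ clusters are not regular.

**Lemma 4.** *Let $c$ be regular, let $M_{j_0c}\ge3\zeta$, and let $\mathcal C$ be the component of $j_0$. Then:*

*(i) $|\mathcal C|<\zeta^{-2}$, and $|R^jF-R^{j'}F|\le\zeta^5$ for all $j,j'\in\mathcal C$ and all $2\lambda$-stable $F:\mathcal X\to[0,1]$;*

*(ii) $\big|\sum_{j\in\mathcal C}\omega_j\big|<\zeta$.*

*Proof.* We drop the index $c$.

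(i) Suppose that $|\mathcal C|\ge\zeta^{-2}$. Take a connected subset of size $\lceil\zeta^{-2}\rceil$ that contains $j_0$. By (6), each of its members has $M_j\ge3\zeta-\zeta^5\ge2\zeta$. This contradicts $\sum_jM_j\le1/\zeta$. The second assertion follows by applying (6) along a path.

(ii) *Step 1: two lists of classes.* For $t=1,2$, let $J_t=\{j:M_j>\zeta2^{-15d_t}\}$. By (i), $\mathcal C\subseteq J_1\subseteq J_2$. Regularity gives $|J_t|\le\zeta^{-2}2^{15d_t}$. Lemma 1 applies to each $j\notin J_t$, because $d_t\lambda\le\zeta/2$. Therefore

$$|J_1|\le k,\qquad\sum_{j\notin J_1}a_j\le\zeta^3,\qquad|J_2|\le e^{11k^{18}},\qquad\sum_{j\notin J_2}a_j\le e^{-k^{17}}.\tag{7}$$

*Step 2: locating the class roughly.* Use the split $(W,U,V)$ of Appendix A, and put $\kappa=\gamma/4\ge1/k$. Let $\ell(x_U)$ be an index $l\in J_2$ that maximizes $\prod_{i\in U}R_i^l(x_i)$, with ties broken in a fixed way. Let $j,l\in J_2$ and $X\sim R^j$. Markov's inequality for the square root of the likelihood ratio gives

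$$\Pr[\ell(X_U)=l]\le\mathbb E_U\prod_{i\in U}\sum_x\sqrt{R_i^j(x)R_i^l(x)}\le e^{-\kappa D(R^j,R^l)/2}.\tag{8}$$

*Step 3: the test function.* For each $l\in J_2$, apply Lemma 3 with $R^0=R^l$. Take for $\mathcal A$ the distributions of the classes of $\mathcal C$ within $D$-distance $H$ of $R^l$. Take for $\mathcal B$ those of the classes of $J_1\setminus\mathcal C$ within that distance. A pair in $\mathcal A\times\mathcal B$ has $D\le4H$ and is not adjacent, so it has $G>1/k$, as required.

Call the resulting functions $\Psi_l$ and $\chi_l$, put $\Lambda=e^{k^{16}}$, and define

$$\Phi(x)=\mathbb E_{W,U,V}\big[w(x_W)\,\Psi_{\ell(x_U)}(x_V)\big].$$

Then $|\Phi|\le\Lambda\bar w$. Thus $|R^j\Phi|\le\Lambda a_j$ for every $j$, and

$$\Big|\sum_j\omega_jR^j\Phi\Big|\le\Lambda\Delta\le\Lambda e^{-L}/\zeta.\tag{9}$$

*Step 4: its mean under each class.* Fix $j\in J_2$, let $X\sim R^j$, and put $\bar\Psi_l(V)=\mathbb E_{X'\sim R^j}\Psi_l(X'_V)$. Given the split, $X_V$ is independent of $(X_W,X_U)$. Hence

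$$R^j\Phi=\mathbb E\big[w(X_W)\,\bar\Psi_{\ell(X_U)}(V)\big].$$

Consider the following two conditions:

- $D(R^j,R^{\ell(X_U)})\le H$;
- $|\bar\Psi_l(V)-\chi_l(R^j)|\le C/k$ for every $l\in J_2$ with $D(R^j,R^l)\le H$.

By (8), Lemma 3 and a union bound over $l$, both hold except with probability $3|J_2|e^{-k^{19}/2}$. When they hold, $\bar\Psi_{\ell(X_U)}(V)$ is within $C/k$ of $1$ if $j\in\mathcal C$, of $0$ if $j\in J_1\setminus\mathcal C$, and of the interval $[0,1]$ if $j\in J_2\setminus J_1$.

Recall that $\mathbb E\,w(X_W)=a_j$ and $0\le w\le1$. Summing over all classes, we get

$$\Big|\sum_j\omega_jR^j\Phi-\sum_{j\in\mathcal C}\omega_ja_j\Big|\le\frac Ck\sum_ja_j+\sum_{j\notin J_1}a_j+\Lambda\sum_{j\notin J_2}a_j+6\Lambda|J_2|^2e^{-k^{19}/2}.$$

By (7), the second term on the right is at most $\zeta^3$. The other three terms and the right side of (9) total $O(1/(k\zeta))\le\zeta^3$. Thus

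$$\Big|\sum_{j\in\mathcal C}\omega_ja_j\Big|\le2\zeta^3 .$$

By (i), replacing each $a_j$ here by $a_{j_0}$ changes the sum by at most $\zeta^{-2}\zeta^5=\zeta^3$. By Jensen's inequality, $a_{j_0}\ge(M_{j_0}-\zeta)^2\ge4\zeta^2$. Hence $|\sum_{j\in\mathcal C}\omega_j|\le3\zeta/4$. ∎

**Completion of the proof.** Let $c$ be regular, let $y$ be a class of $P$, and let $z=\sigma(y)$. We claim that

$$\big||\omega_y|M_{yc}-|\omega_z|M_{zc}\big|\le3\zeta.\tag{10}$$

This is clear if both products are below $3\zeta$. Otherwise some $j_0\in\{y,z\}$ has $|\omega_{j_0}|\ge3\zeta$ and $M_{j_0c}\ge3\zeta$. Apply Lemma 4 to its component $\mathcal C$.

- In case (a), every $\omega_j$ is $\pm1$. The sum in Lemma 4(ii) is an integer, so it is zero and $\mathcal C$ is even.
- In case (b), Lemma 4(i) shows that $\mathcal C$ has at most one class of each model, because $\zeta^5\le\epsilon$. Lemma 4(ii) excludes $\mathcal C=\{j_0\}$. So $\mathcal C$ has exactly one class of each model and is even.

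In both cases $y,z\in\mathcal C$ and $\big||\omega_y|-|\omega_z|\big|<\zeta$. Also $|M_{yc}-M_{zc}|\le\zeta^5$, which proves (10).

For a cluster that is not regular, the left side of (10) is at most $1$. The entries of the confusion matrices are $(B/K)|\omega_j|M_{jc}$. So the left side of (2) is at most

$$(B/K)(3\zeta K+4\zeta K)=7B\zeta\le\epsilon .$$

Accuracy and purity are maxima of sums that take one entry from each column, and both are invariant under row permutations. Their bounds therefore follow from (2). ∎

### D. Proof of Theorem 2

**The fitting step.** Put $\eta=e^{-L}$. Among the models on $I_p$ that satisfy the given case of Assumption 1 with parameters $(\epsilon,\lambda)$, choose a maximal family $\mathcal Q_p$ whose unlabeled distributions are more than $\eta/8$ apart in total variation.

Approximating the weights to within $\eta/32$ and each marginal to within $\eta/(32m)$ approximates a mixture to within $\eta/16$. Hence $\log|\mathcal Q_p|=O(KN\log(m/\eta))$.

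Let $\mathcal E_p$ consist of the events on which the marginal of $\bar Q$ on $I$ exceeds that of $\bar Q'$, for all $Q,Q'\in\mathcal Q_p$ and $I\subseteq I_p$. Then $|\mathcal E_p|\le2^m|\mathcal Q_p|^2$. Let $\hat P$ be the empirical distribution. For $S\subseteq I_p$ with $|S|\le s$ and $Q\in\mathcal Q_p$, call $(S,Q)$ *feasible* if

$$|\bar Q(E)-\hat P(E)|\le\eta/4$$

for every $E\in\mathcal E_p$ that does not depend on the views in $S$. Take $Q^p$ from any feasible pair, or arbitrarily if there is none.

**Proof of (i).** There are at most $m$ stages. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical and true probabilities of all events in $\bigcup_p\mathcal E_p$ differ by at most $\eta/8$, provided that

$$n\ge C\eta^{-2}\big(KN\log(m/\eta)+\log(1/\delta)\big).$$

Our hypothesis on $n$ implies this when $C_0$ is large. We work on this event.

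Take the true model on $I_p\setminus S^*$ and extend it to $I_p$ with uniform marginals. The extension satisfies Assumption 1, so its unlabeled distribution is within $\eta/8$ of that of some $Q^\circ\in\mathcal Q_p$. Thus $(S^*\cap I_p,Q^\circ)$ is feasible.

Let $(S,Q^p)$ be the selected pair, and put $I=I_p\setminus(S\cup S^*)$. Apply both feasibility conditions to the event defined by $Q^p$, $Q^\circ$ and $I$. This shows that the unlabeled distributions of $Q^p$ and $Q^\circ$ on $I$ are within $\eta/2$. So the unlabeled distribution of $Q^p$ on $I$ is within $\eta$ of the true one.

Freezing the at most $2s$ views in $I_p\setminus I$ changes a $\lambda$-stable function by at most $2s\lambda\le\epsilon/4$. This has two consequences:

- The true and fitted models, restricted to $I$, satisfy the same case of Assumption 1 with parameters $(\epsilon/2,1/L)$.
- Replacing $h(x)$ by $h(x_I)$ changes its accuracy by at most $\epsilon/4$ under any law of $(X,Y)$.

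Theorem 1, applied on $I$ with $\epsilon/2$ in place of $\epsilon$, now gives

$$|\mathrm{ACC}_{Q^p}(h)-\mathrm{ACC}(h)|\le\epsilon/4+\epsilon/2+\epsilon/4=\epsilon .$$

**Proof of (ii).** Every $g_p$ is $\lambda$-stable, so (i) applies to it. If rule (1) switches, then

$$\mathrm{ACC}(g_p)\ge\mathrm{ACC}_{Q^p}(h^p)-\epsilon\ge\mathrm{ACC}_{Q^p}(g_{p-1})+\epsilon\ge\mathrm{ACC}(g_{p-1}).$$

Otherwise the accuracy is unchanged. In both cases $\mathrm{ACC}_{Q^p}(g_p)\ge\mathrm{ACC}_{Q^p}(h)-2\epsilon$ for all $h\in\mathcal H_p$. Two applications of (i) give $\mathrm{ACC}(g_p)\ge\mathrm{ACC}(h)-4\epsilon$.

**Proof of (iii).** Work with the views in $I_p$. Let $\Omega_c$ be the set of inputs on which $f$ returns $c$ after every erasure of at most $r$ views. For $c\ne c'$, the sets $\Omega_c$ and $\Omega_{c'}$ are at Hamming distance greater than $r$. Otherwise, erasing the coordinates on which two of their points differ would produce one input with two labels.

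Put $u_c(x)=\big(1-\frac\lambda2\operatorname{dist}(x,\Omega_c)\big)_+$, with $u_c=0$ if $\Omega_c$ is empty. Since $r\ge4/\lambda$, at most one $u_c(x)$ is positive. Hence each $u_c$ and $\sum_cu_c=\max_cu_c$ are $(\lambda/2)$-stable. Therefore

$$h_c=u_c+\frac1K\Big(1-\sum_{c'}u_{c'}\Big)$$

defines a $\lambda$-stable clusterer. It satisfies $\mathrm{ACC}(h)\ge\Pr[X_T\in\Omega_Y]$, which is the probability in (3). Part (ii) completes the proof. ∎

### E. Proof of Theorem 3

**(i)** Let the views be independent and uniform on $[K]$. Take $Y=X_1$ in $P$ and $Y=X_m$ in $Q$. For any permutations $\sigma,\sigma'$,

$$\mathbb E\big[h^\gamma_{\sigma(X_1)}(X)+h^\gamma_{\sigma'(X_m)}(X)\big]\le1+\Pr[\sigma(X_1)=\sigma'(X_m)]=1+1/K .$$

For the second assertion, let $h$ report $x_1$ with probability $\lambda$ when that view is present, and guess uniformly otherwise. This clusterer is $\lambda$-stable. Its accuracy is $1/K+\lambda(1-\gamma)(1-1/K)\ge1/K+\lambda/4$ under $P$, and $1/K$ under $Q$.

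**(ii)** Let each view take values in $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$. Put $b=m^{-1/2}$ and $v_\theta=(\cos\theta,\sin\theta)$. Under $R^\theta$, let the views be i.i.d. with probabilities $(1+b\langle x,v_\theta\rangle)/4$. The classes of $P$ have angles $2\pi y/K$, and those of $Q$ have angles $(2y+1)\pi/K$.

The density of $R^\theta$ relative to the uniform distribution is

$$\sum_{S\subseteq[m]}b^{|S|}\prod_{i\in S}\langle x_i,v_\theta\rangle .$$

The terms with $|S|<K$ are trigonometric polynomials in $\theta$ of degree below $K$, so their averages over the two sets of angles agree. The remaining terms are orthogonal, with total squared norm $\sum_{t\ge K}\binom mt(2m)^{-t}\le1/K!$. Thus $\mathrm{TV}(\bar P,\bar Q)\le(K!)^{-1/2}$.

Let $h_1(x)=\frac12+\frac12\sin\big(b\sum_i\langle x_i,e_1\rangle\big)$, where missing views contribute zero. Let $h_2=1-h_1$, and let the other clusters be empty. This clusterer is $b$-stable. Put $a=(1-\gamma)/2\in[1/4,1/2]$. By the central limit theorem, as $m\to\infty$,

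$$R^\theta h_1^\gamma\to\tfrac12+\tfrac12e^{-a/2}\sin(a\cos\theta).$$

Since $K$ is even, the extreme values of $\cos\theta$ are $\pm1$ in $P$ and $\pm\cos(\pi/K)$ in $Q$. Using $1-\cos(\pi/K)\ge4/K^2$, we find that $\mathrm{ACC}_P(h)-\mathrm{ACC}_Q(h)$ tends to

$$\frac{e^{-a/2}}K\Big(\sin a-\sin\big(a\cos(\pi/K)\big)\Big)\ge\frac{e^{-1/4}\cos(1/2)}{K^3}>\frac1{2K^3}.$$

Every sufficiently large $m\ge\lambda^{-2}$ gives the claim.

**(iii)** Give all classes the same distribution, with weights $(1/2,1/2)$ in $P$ and $(3/4,1/4)$ in $Q$. The clusterer that always returns cluster $1$ has accuracy $1/2$ under $P$ and $3/4$ under $Q$. ∎
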